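\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dict}{\mathbf{D}}
\newcommand{\Gram}{\mathbf{G}}
\newcommand{\atom}{\mathbf{d}}
\newcommand{\win}{\mathbf{g}}
\newcommand{\coef}{\mathbf{c}}
\newcommand{\sig}{\mathbf{x}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cres}{\boldsymbol{\varrho}}
\newcommand{\rf}{\boldsymbol{\phi}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
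\newtheorem{lemma}[theorem]{Lemma}

\title{Fast Multi-Gabor Matching Pursuit\\ with Logarithmically Many Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching pursuit (MP) in a multi-Gabor dictionary becomes very fast when the
residual is updated through a truncated Gram matrix. Pr\r{u}\v{s}a, Holighaus
and Balazs proved that this method converges exponentially if it is
interrupted by resets, i.e., exact recomputations of the residual. For long
signals, however, their theorem demands a reset after every selection.
We give a reset criterion, checked in constant time per selection, under which
the same algorithm has a better guaranteed rate, arbitrarily close to that of
exact MP. For a sufficiently small truncation threshold that does not depend on
the signal length $L$, the relative squared error $E$ is reached with
$O(\log(L/E))$ resets, where the earlier criterion can require $\Omega(L)$.
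The bound is optimal in the worst case among all reset criteria, and its leading
constant is asymptotically sharp. The proof rests on a maximum-norm bound for
the MP coefficients that is uniform in $L$. We also show that raising the
diagonal of the truncated Gram matrix removes the dependence of the number of
resets on $L$, for every threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse approximation seeks to make $\|\sig-\Dict\coef\|_2$ small with few
nonzero entries in $\coef\in\CC^P$. Here $\sig\in\CC^L$ is a signal and
$\Dict=[\atom_0|\dots|\atom_{P-1}]$ is a dictionary of unit-norm atoms spanning
$\CC^L$. Since the optimal choice of $\coef$ is NP-hard \cite{DMA}, one often
resorts to \emph{matching pursuit} (MP) \cite{MZ}, which repeatedly removes from
the residual its projection onto the best correlated atom. Each such step
multiplies the residual energy by at most $1-\lmin$, where
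\begin{equation}\label{eq:lambda}
 \lmin=\min_{\|\vy\|_2=1}\max_p|\ip{\vy}{\atom_p}|^2 .
\end{equation}

Most of the work in MP goes into updating the inner products of the residual
with the atoms. The toolkit MPTK \cite{MPTK} recomputes the affected ones from
the signal-domain residual. Mallat and Zhang \cite{MZ} subtract a multiple of a
column of the Gram matrix $\Gram=\Dict^*\Dict$ instead. Pr\r{u}\v{s}a, Holighaus
and Balazs \cite{PHB20,PHB} made the latter approach efficient for multi-Gabor
dictionaries by discarding the entries of $\Gram$ of modulus at most $\epsilon$.
The resulting error is cleared from time to time by a \emph{reset}, which costs
a synthesis and an analysis of the whole signal. Their main theorem
\cite[Theorem~2]{PHB} guarantees exponential convergence under two reset
conditions. They point out that these conditions are too conservative for
practical use, and their experiments need far fewer resets. In fact, for fixed
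compactly supported windows, fixed $\epsilon$ and large $L$, the conditions
force a reset after every selection; see Section~\ref{sec:comparison}.

In this work we determine how many resets the method needs in the worst case.
Let $\eta$ be the largest absolute row sum of the discarded part of $\Gram$ and
fix $0<\delta\le 1/4$. Changing only the reset criterion, we obtain a factor of
at most $1-(1-4\delta)\lmin$ at every selection. For multi-Gabor dictionaries,
the accuracy $\|\sig-\Dict\coef\|_2^2\le E\|\sig\|_2^2$ is then reached with at
most
\[
 \left\lceil\frac{\log(CL/E)}{2\log(\delta/(K\eta))}\right\rceil
\]
resets, provided that $0<K\eta<\delta$. The constants $C$ and $K$ do not depend
on $L$, $\epsilon$, $\delta$ or the signal, and $\eta\to0$ as $\epsilon\to0$,
uniformly in $L$. For Hann and Blackman windows, all of this is uniform in the
window length as well. Conversely, there are multi-Gabor dictionaries for which
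every reset criterion needs $\log(L/(12E))/(2\log(4/\eta))$ resets when $L$ is
large. The term $\log L$ can therefore only be avoided by changing the
iteration, and we show that it is enough to add $\eta$ to the diagonal of the
truncated matrix and scale the step accordingly.

Apart from \cite{PHB}, the closest results known to us concern inexact greedy
steps. Gribonval and Nielsen \cite{GN} allow relative errors in the selection
and in the coefficients, and Nutini et al.\ \cite{Nutini} give linear rates for
approximate greedy coordinate selection. Our one-step estimate is of this
standard kind. Stich, Raj and Jaggi \cite{SRJ} maintain an approximate gradient
together with safe error bounds, but evaluate the active coordinate exactly at
each step. These works do not bound the number of exact recomputations. Resets
are a form of iterative refinement \cite{Moler}, but $\Gram$ is singular for a
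redundant dictionary, so the residual does not control the coefficients. A
related difficulty occurs in adaptive frame methods \cite{Stevenson}. The main
step below is to prove that greedy selection keeps the coefficients bounded in
the maximum norm. For this we adapt a classical device, the slowly varying
cutoff used in Caccioppoli's inequality and in Sj\"ostrand's work on Wiener
algebras \cite{Sjostrand}.

Section~\ref{sec:prelim} describes the dictionaries and the algorithm.
Section~\ref{sec:main} states the main theorem and the lower bound, and
Section~\ref{sec:shift} treats the raised diagonal. Computational costs are
discussed in Section~\ref{sec:practical}, and Section~\ref{sec:comparison}
compares the results with \cite{PHB}. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We mostly keep the notation of \cite{PHB}. Entries of vectors and matrices are
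written $\vy(l)$ and $\Gram(p,p')$, the $p$-th column of $\Gram$ is
$\Gram(\bullet,p)$, and $\mathbf e_p$ is the $p$-th unit vector. We put
$\ip{\sig}{\vy}=\vy^*\sig$ and read signal indices modulo $L$. The letter $A>0$
denotes a lower frame bound, so that $\|\Dict^*\vy\|_2^2\ge A\|\vy\|_2^2$ for
all $\vy$. Note that $A/P\le\lmin\le1$. For $u=(u_1,u_2)\in\ZZ^2$ let
$|u|=\max\{|u_1|,|u_2|\}$. For $z$ in a quotient
$\ZZ_{N_1}\times\ZZ_{N_2}$ of $\ZZ^2$, we write $|z|$ for the least $|u|$ among
the representatives $u$ of $z$.

\subsection{Localized Multi-Gabor Dictionaries}
Given unit-norm windows $\win_1,\dots,\win_W\in\RR^L$ and divisors $a_w,M_w$ of
$L$, the multi-Gabor dictionary consists of the atoms
\begin{equation}\label{eq:gabor}
 \atom_{w,m,n}(l)=\win_w(l-na_w)\,\me^{2\pi\mi m(l-na_w)/M_w},
 \qquad 0\le m<M_w,\quad 0\le n<L/a_w .
\end{equation}
We use this structure only through the following property, a finite version of
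the localization of frames in \cite{BCHL,Groechenig}.

Let $\kappa>0$, $\nu\in\mathbb N$ and let $h\in\ell^1(\ZZ^2)$ be nonnegative. A
dictionary is \emph{of type $(\kappa,\nu,h)$} if there are a group
$\Lambda=\ZZ_{N_1}\times\ZZ_{N_2}$, vectors $\rf_z\in\CC^L$ ($z\in\Lambda$) and
positions $z_p\in\Lambda$, each shared by at most $\nu$ indices $p$, such that
for all $\vy$, $p$ and $z$,
\begin{align}
 \sum_{z'\in\Lambda}|\ip{\vy}{\rf_{z'}}|^2&=\|\vy\|_2^2,\label{eq:L0}\\
 |\ip{\vy}{\rf_z}|&\le\kappa\|\Dict^*\vy\|_\infty,\label{eq:L1}\\
 |\ip{\atom_p}{\rf_z}|&\le\sum_{u\in\ZZ^2:\ z_p+u=z\text{ in }\Lambda}h(u).
 \label{eq:L2}
\end{align}
The vectors $\rf_z$ appear only in the analysis. With a type we associate the
constants
\begin{equation}\label{eq:K}
 R=\min\Big\{R'\in\{1,2,\dots\}:\
 \kappa\sum_{u\in\ZZ^2}h(u)\min\{1,|u|/R'\}\le\tfrac1{128}\Big\},
 \qquad K=400\kappa^2R^2 .
\end{equation}
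The minimum exists by dominated convergence.

We consider two kinds of families of multi-Gabor dictionaries.

\medskip\noindent
\textbf{(A) Fixed summable windows.} Fix $a_w,M_w$ and real sequences
$g_w\in\ell^1(\ZZ)$ with $\|g_w\|_2=1$, such that the sequences
\eqref{eq:gabor}, formed from $g_w$ with $l,n\in\ZZ$, are together a frame for
$\ell^2(\ZZ)$. For each sufficiently large common multiple $L$ of all $a_w$ and
$M_w$, let $\win_w$ be the normalized $L$-periodization of $g_w$.

\medskip\noindent
\textbf{(B) Sampled windows of variable length.} Fix integers $b\ge q\ge1$ and
nonzero continuous functions $\gamma_w:\RR\to\RR$ that vanish outside $[-b,b]$
and are piecewise $C^2$ (finitely many pieces, each $C^2$ up to its endpoints).
Assume that $\gamma_1$ vanishes outside $(-1/2,1/2)$ and that
\[
 \Sigma(t):=\sum_{n\in\ZZ}\gamma_1(t-n/q)^2>0\qquad(t\in\RR).
\]
For each sufficiently large multiple $M$ of $q$, take $M_1=M$, $a_1=M/q$, any
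integers $a_w\ge M/b$ and $1\le M_w\le bM$ for $w\ge2$, and any common multiple
$L\ge(2b+2)M$ of these numbers. Let $\win_w$ be the normalized
$L$-periodization of $(\gamma_w(l/M))_{l\in\ZZ}$.

\medskip
Case (A) allows Gaussian windows and arbitrary finitely supported windows.
Case (B) covers concatenations of Hann or Blackman dictionaries with $q\ge2$ and
fixed ratios between the window lengths, which is the kind of dictionary tested
in \cite{PHB}.

\begin{proposition}\label{prop:gabor}
For each family as in \textup{(A)} or \textup{(B)} there are $(\kappa,\nu,h)$
and $C_0$ such that every member is of type $(\kappa,\nu,h)$, has the lower
frame bound $A=1/C_0$ and satisfies $P\le C_0L$. In particular,
$1/\lmin\le C_0^2L$.
\end{proposition}

\subsection{Matching Pursuit with Resets}
Fix $0<\epsilon<1$. Let $\Gram_\epsilon$ be obtained from $\Gram$ by replacing
each entry of modulus at most $\epsilon$ by zero, and let
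\[
 \eta=\max_p\sum_{p'}|\Gram(p,p')-\Gram_\epsilon(p,p')| .
\]
Suppose that $\Dict$ is of type $(\kappa,\nu,h)$ and put
$\tilde h(v)=\sum_uh(u)h(u+v)$. By \eqref{eq:L0} and \eqref{eq:L2},
$|\Gram(p,p')|\le\sum_{v:\,z_p+v=z_{p'}}\tilde h(v)$. Since
$t\mapsto\min\{\epsilon,t\}$ is subadditive, it follows that
\begin{equation}\label{eq:eta}
 \sum_{p'}|\Gram(p,p')|\le\nu\|h\|_1^2,\qquad
 \eta\le\nu\sum_{v\in\ZZ^2}\min\{\epsilon,\tilde h(v)\}.
\end{equation}
Thus $\eta\to0$ as $\epsilon\to0$, uniformly over all dictionaries of one type.

The method under study is \cite[Algorithm~2]{PHB}. We denote by $\coef_k$ the
solution after $k$ selections and by $\res_k=\sig-\Dict\coef_k$ the true
residual. The vector $\cres_k$ is the stored estimate of $\Dict^*\res_k$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Input: $\sig\ne0$ and a tolerance $0<E<1$.
Initially $k=0$ and $\coef_0=0$.
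\begin{enumerate}
\item \textbf{Start of a run:} set $k_0=k$ and $\cres_k=\Dict^*\res_k$.
\item \textbf{Candidate:} choose $p_{k+1}\in\argmax_p|\cres_k(p)|$ and put
 $\alpha_k=\cres_k(p_{k+1})$. If the reset criterion is met, discard the
 candidate and go to 4.
\item \textbf{Update:} set
 \[
 \coef_{k+1}=\coef_k+\alpha_k\mathbf e_{p_{k+1}},\qquad
 \cres_{k+1}=\cres_k-\alpha_k\Gram_\epsilon(\bullet,p_{k+1}),
 \]
 increase $k$ by one and go to 2.
\item \textbf{Reset:} compute $\res_k$. Stop if
 $\|\res_k\|_2^2\le E\|\sig\|_2^2$, and otherwise go to 1.
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{selection} is an execution of step 3. A \emph{reset} is an execution of
step 4, the last one included, so there are as many resets as completed runs. A
criterion made up of several conditions is met when any of them holds. Ties in
step 2 may be broken arbitrarily.

\section{The Number of Resets for a Truncated Gram Matrix}\label{sec:main}
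During a run that started at $k_0$ we record
\[
 \rho_k=\sum_{l=k_0}^{k-1}|\alpha_l|,\qquad
 \sigma_k=\max_{k_0\le l\le k}\|\coef_l-\coef_{k_0}\|_\infty .
\]
Both $\epsilon\rho_k$ and $\eta\sigma_k$ bound the entries of the error
$\cres_k-\Dict^*\res_k$. The first bound is the one used in \cite{PHB}. It grows
with every selection, however far apart the selected atoms lie. The second one
grows only when some coefficient reaches a new record. Our reset condition is
\begin{equation}\label{eq:reset}
 \delta|\alpha_k|<\min\{\epsilon\rho_k,\ \eta\sigma_k\}.
\end{equation}
It never holds at the start of a run.

\begin{theorem}\label{thm:main}
Let $\Dict$ span $\CC^L$, let $0<\epsilon<1$ and $0<\delta<1/2$, and put
$\mu=(1-2\delta)(1+\delta)^{-2}$. Suppose that the reset criterion of
Algorithm~1 includes \eqref{eq:reset}.
\begin{enumerate}
\item[\textup{(i)}] Every selection satisfies
\[
 \|\res_{k+1}\|_2^2\le(1-\mu\lmin)\|\res_k\|_2^2 .
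\]
\item[\textup{(ii)}] Assume in addition that $\Dict$ is of type
$(\kappa,\nu,h)$ and $\delta\le1/4$, and let $K$ be given by \eqref{eq:K}. Then
$\sigma_k\le\frac45K\|\Dict^*\res_{k_0}\|_\infty$ throughout each run. If the
run is ended at index $k$ by \eqref{eq:reset}, then
\begin{equation}\label{eq:contraction}
 \|\Dict^*\res_k\|_\infty\le\frac{K\eta}{\delta}\,\|\Dict^*\res_{k_0}\|_\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:count}
Let $\Dict$ be of type $(\kappa,\nu,h)$ and let $0<K\eta<\delta\le1/4$. Put
$k_E=\lceil\log(1/E)/(\mu\lmin)\rceil$, and let the reset criterion consist of
\eqref{eq:reset} and the condition $k\ge k_E$. Then, for every signal,
Algorithm~1 stops after at most $k_E$ selections and at most
\begin{equation}\label{eq:count}
 \left\lceil\frac{\log\big(1/(\lmin E)\big)}
 {2\log\big(\delta/(K\eta)\big)}\right\rceil
\end{equation}
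resets.
\end{corollary}

If $\eta=0$, the iteration is exact MP and one run suffices. Now fix a family as
in (A) or (B) and $\delta\le1/4$. By Proposition~\ref{prop:gabor} and
\eqref{eq:eta}, there is an $\epsilon_0>0$ such that $K\eta\le\delta/2$ for all
$\epsilon\le\epsilon_0$ and all members of the family. For these thresholds and
$E\le1/2$, the algorithm needs $O(L\log(1/E))$ selections and $O(\log(L/E))$
resets.

The next result shows that no reset criterion does better in the worst case,
even one that knows the true residual and is allowed any number of selections.

\begin{theorem}\label{thm:lower}
Let $h_0$ be the indicator function of $\{(0,0),(0,1)\}$. For every
$0<\epsilon\le1/2$ and every even $L\ge6$ there is a multi-Gabor dictionary of
type $(2,4,h_0)$, with $W=2$, $P=2L$, $A=1/2$ and $\eta=\epsilon$, that has the
following property. For every $0<E\le1/2$ there is a signal $\sig\in\RR^L$ for
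which Algorithm~1, with any reset criterion, either does not stop or uses more
than
\begin{equation}\label{eq:lower}
 \min\left\{\frac L4,\ \frac{\log\big(L/(12E)\big)}{2\log(4/\eta)}\right\}
\end{equation}
resets.
\end{theorem}

For these dictionaries $K$ is an absolute constant and $1/\lmin\le4L$. Hence,
for fixed $E$ and $\delta$, the ratio of \eqref{eq:count} to \eqref{eq:lower}
tends to $1$ if first $L\to\infty$ and then $\eta\to0$.

\section{Fewer Resets with a Raised Diagonal}\label{sec:shift}
In the example behind Theorem~\ref{thm:lower}, the matrix $\Gram_\epsilon$ is
indefinite. A loud part of the signal leaves entries in $\cres_k$ that never
decay, and the algorithm does not reach the quiet parts. This suggests using
\[
 \mathbf H=\Gram_\epsilon+\eta\mathbf I,
\]
for which $\mathbf H-\Gram$ is positive semidefinite. Compensating for dropped
entries on the diagonal is familiar from incomplete factorizations \cite{AJ},
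and the resulting quadratic is a surrogate functional in the sense of
\cite{DDD}.

Fix $0<\tau<1$. \textbf{Algorithm 2} is Algorithm~1 with the following changes.
In step 1, we also set $E_k=\|\res_k\|_2^2$. In steps 2 and 3, we use
\[
 \alpha_k=\frac{\cres_k(p_{k+1})}{1+\eta},\qquad
 \cres_{k+1}=\cres_k-\alpha_k\mathbf H(\bullet,p_{k+1}),\qquad
 E_{k+1}=E_k-\frac{|\cres_k(p_{k+1})|^2}{1+\eta}.
\]
A reset takes place when
\begin{equation}\label{eq:reset2}
 P\,|\cres_k(p_{k+1})|^2<\tau AE_k\qquad\text{or}\qquad
 k\ge k_E':=\left\lceil\frac{(1+\eta)P}{\tau A}\log\frac1E\right\rceil .
\end{equation}

\begin{theorem}\label{thm:shift}
Let $\Dict$ be any dictionary with lower frame bound $A$, let $0<\epsilon<1$,
and put
\[
 \omega=\frac{2\eta}{A},\qquad
 \vartheta=\frac{\sqrt\tau+\sqrt{\omega(1+\omega-\tau)}}{1+\omega}.
\]
Then $\vartheta<1$ and $\vartheta\le\sqrt\tau+\sqrt\omega$. Algorithm~2
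satisfies
\begin{equation}\label{eq:shiftrate}
 \|\res_k\|_2^2\le E_k\le\Big(1-\frac{\tau A}{(1+\eta)P}\Big)^{k}\|\sig\|_2^2
\end{equation}
at all times, and it stops after at most $k_E'$ selections and
$\lceil\log(1/E)/(2\log(1/\vartheta))\rceil$ resets.
\end{theorem}

In a family as in (A) or (B), $\omega$ is bounded by
Proposition~\ref{prop:gabor} and \eqref{eq:eta}. The number of resets is then
bounded independently of $L$, whatever the threshold. In return, the rate
involves $A/P$ in place of $\lmin$, and the decrease at each selection is
guaranteed for $E_k$ rather than for $\|\res_k\|_2^2$.

\section{Practical Considerations}\label{sec:practical}
Within a run,
$\sigma_{k+1}=\max\{\sigma_k,|(\coef_{k+1}-\coef_{k_0})(p_{k+1})|\}$. Testing
\eqref{eq:reset} therefore takes constant time, and it requires neither $\lmin$
nor the type of the dictionary. The number $\eta$ can be computed once, when the
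Gram matrix is truncated. The proofs of Theorems~\ref{thm:main}
and~\ref{thm:shift} remain valid if $\eta$ is replaced throughout by an upper
bound.

Fix a family as in (A) or (B) and a threshold $\epsilon\le\epsilon_0$. By
\eqref{eq:eta}, a column of $\Gram_\epsilon$ has at most
$\nu\|h\|_1^2/\epsilon$ nonzero entries. If the maximum is kept in a tournament
tree \cite{MPTK,PHB}, a selection takes $O(\log L)$ operations. A reset takes
$O(L\log L)$ operations with the FFT. After the precomputation,
Corollary~\ref{cor:count} thus gives the worst-case bound
$O(L\log L\,\log(L/E))$ for the whole decomposition.

The constant $K$ is large, and we do not claim that $K\eta<\delta$ holds at the
default threshold $10^{-4}$ of \cite{PHB}. Theorem~\ref{thm:main}(i) and
Theorem~\ref{thm:shift} do not involve $K$ and apply to every threshold. Like
the theorems of \cite{PHB}, our results assume exact arithmetic and the
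selection of one complex atom at a time.

\section{Comparison with the Earlier Convergence Theorem}\label{sec:comparison}
Theorem~2 of \cite{PHB} takes parameters $0<\delta<1/2$ and
$0<\varepsilon'<1-2\delta$ subject to
\begin{equation}\label{eq:old}
 \frac{2\delta}{1-2\delta-\varepsilon'}<\sqrt{\lmin}.
\end{equation}
It requires a reset whenever $\delta|\alpha_k|<\epsilon\rho_k$, and also under a
second condition that involves $\lmin$. Its conclusion is the factor
$1-\varepsilon'(1+\delta)^{-2}\lmin$ per selection.

Such a criterion is met whenever \eqref{eq:reset} holds. So
Theorem~\ref{thm:main}(i) applies to it and gives a strictly smaller factor,
without \eqref{eq:old} and without the second condition. Since
$\mu\ge1-4\delta$, the guaranteed decrease approaches that of exact MP as
$\delta\to0$.

The larger gain is in the number of resets. Suppose that each window has at most
$L_g$ nonzero samples. A constant vector in \eqref{eq:lambda} shows that
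$\lmin\le L_g/L$. For $L\ge L_g/\epsilon^2$, condition \eqref{eq:old} therefore
forces $\delta<\epsilon/2$. The entries of $\Gram_\epsilon$ have modulus at most
$1$, so after the first selection of any run,
\[
 \delta|\alpha_{k_0+1}|\le2\delta|\alpha_{k_0}|<\epsilon|\alpha_{k_0}|
 =\epsilon\rho_{k_0+1}.
\]
Each run then consists of one selection. A constant signal needs at least
$(1-E)L/L_g$ selections, since $k$ atoms touch at most $kL_g$ samples. The
criterion of \cite{PHB} thus uses at least $(1-E)L/L_g$ resets for this signal,
whereas \eqref{eq:count} is logarithmic in $L$.

\section{Conclusion and Outlook}
For localized multi-Gabor dictionaries and a small fixed threshold, MP with a
truncated Gram matrix nearly retains the guarantee of exact MP at every step,
with logarithmically many resets. This number cannot be improved in general by
a different reset criterion, but it becomes independent of the signal length
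once the diagonal is raised. It remains to find realistic values of $K$ for
standard windows, to treat the selection of conjugate pairs used for real
signals, and to test the two criteria numerically.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:gabor}}
In both cases $P/L=\sum_wM_w/a_w$ is bounded. It remains to find the type and
the frame bound.

\paragraph{Case (A).}
Write $\psi_{w,m,n}$ for the frame elements in $\ell^2(\ZZ)$ and
$Sy=\sum\ip{y}{\psi_{w,m,n}}\psi_{w,m,n}$ for the frame operator. Its matrix
satisfies
\[
 |S(l,l')|\le\sum_wM_w\sum_{j\in\ZZ}|g_w(l-j)|\,|g_w(l'-j)|,
\]
and the right-hand side is a summable function of $l-l'$. Moreover, $S$ commutes
with translation by $a_0=\operatorname{lcm}(a_1,\dots,a_W)$. After grouping the
samples into blocks of length $a_0$, it is a convolution with a summable
sequence of $a_0\times a_0$ matrices. Its symbol is continuous, and by the frame
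property it is positive definite everywhere.

Wiener's lemma \cite{Wiener} states that if a periodic function has an
absolutely convergent Fourier series and no zeros, then its reciprocal has an
absolutely convergent Fourier series. Apply it to the determinant of the symbol.
By Cramer's rule, $S^{-1}$ is also a convolution with a summable sequence of
matrices. Hence there is a constant $C_S$ with
\begin{equation}\label{eq:wiener}
 \|y\|_\infty\le C_S\|Sy\|_\infty\qquad(y\in\ell^\infty(\ZZ)).
\end{equation}

Let $\mathcal N_w$ be the norm in $\CC^L$ of the periodization of $g_w$. It
tends to $1$ as $L\to\infty$, so we may assume $1/2\le\mathcal N_w\le2$. Regard
$\vy\in\CC^L$ as a periodic sequence. The periodization of $\psi_{w,m,n}$ is
$\mathcal N_w\atom_{w,m,n}$, and therefore
\[
 S\vy=\sum_{w,m}\ \sum_{0\le n<L/a_w}
 \mathcal N_w^2\ip{\vy}{\atom_{w,m,n}}\atom_{w,m,n}.
\]
This gives
$\|S\vy\|_\infty\le2\|\Dict^*\vy\|_\infty\sum_wM_w\|g_w\|_1$. Take
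$\Lambda=\ZZ_1\times\ZZ_L$, let $(\rf_z)$ be the standard basis, and give
$\atom_{w,m,n}$ the position $(0,na_w)$. Then \eqref{eq:L0}--\eqref{eq:L2} hold
with
\[
 \kappa=2C_S\sum_wM_w\|g_w\|_1,\qquad \nu=\sum_wM_w,\qquad
 h(0,l)=2\sum_w|g_w(l)|,
\]
and $h=0$ elsewhere. Finally, the restriction of $S$ to $\CC^L$ is positive
semidefinite and bounded above by $4\Dict\Dict^*$. By \eqref{eq:wiener}, its
eigenvalues are at least $1/C_S$. Thus $1/(4C_S)$ is a lower frame bound.

\paragraph{Case (B).}
All constants below depend only on $b$, $q$ and the $\gamma_w$. Let $a=a_1$ and
$\mathcal N_w^2=\sum_l\gamma_w(l/M)^2$. The Riemann sums $\mathcal N_w^2/M$
converge to $\int\gamma_w^2>0$, so for large $M$ they lie between two positive
constants. We use the painless construction of \cite{DGM}. Put
$\varphi=\gamma_1/\sqrt\Sigma$ and $\Lambda=\ZZ_M\times\ZZ_{L/a}$, and let
$\rf_{(m,n)}$ be the $L$-periodization of
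\[
 l\mapsto M^{-1/2}\varphi\big((l-na)/M\big)\,\me^{2\pi\mi m(l-na)/M}.
\]
This sequence is supported on at most $M$ consecutive samples, and
$\sum_{n\in\ZZ}\varphi(t-n/q)^2=1$. Parseval's identity for the discrete Fourier
transform of length $M$ gives \eqref{eq:L0}. In the same way,
\[
 \sum_{m,n}|\ip{\vy}{\atom_{1,m,n}}|^2
 =\frac{M}{\mathcal N_1^2}\sum_{l=0}^{L-1}\Sigma(l/M)|\vy(l)|^2,
\]
which gives a uniform lower frame bound.

The function $\Sigma^{-1/2}$ is continuous, piecewise $C^2$ and $1/q$-periodic.
So $\Sigma^{-1/2}(t)=\sum_j\beta_j\me^{2\pi\mi qjt}$ with
$\sum_j|\beta_j|<\infty$. Consequently
\[
 \rf_{(m,n)}=\mathcal N_1M^{-1/2}\sum_{j\in\ZZ}
 \beta_j\,\atom_{1,(m+qj)\bmod M,\,n},
\]
and \eqref{eq:L1} follows.

For $\atom_p=\atom_{w,m',n'}$, put $\xi_p=m'/M_w$, $l_p=n'a_w$ and
$z_p=(\lfloor M\xi_p\rfloor,\lfloor l_p/a\rfloor)$. At most $\nu=W(b+1)^2$
indices share a position. Let $(u_1,u_2)$ be a representative of $(m,n)-z_p$
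with both $|u_1|$ and $|u_2|$ minimal. Since $L\ge(2b+2)M$, at most one periodic
copy of $\atom_p$ meets a given copy of $\rf_{(m,n)}$, and none does if
$|u_2|>(b+1)q+1$. If one does, then
\[
 |\ip{\atom_p}{\rf_{(m,n)}}|=\frac{|T|}{\mathcal N_w\sqrt M},\qquad
 T=\sum_{l\in\ZZ}f(l/M)\,\me^{2\pi\mi l\xi},
\]
where $\xi=\xi_p-m/M$ and $f(t)=\varphi(t)\gamma_w(t-t_0)$ for some $t_0$. The
function $f$ is Lipschitz and vanishes outside $(-1/2,1/2)$. Both $\|f\|_\infty$
and the total variation of $f'$ are bounded by a constant $V$ independent of
$t_0$. Thus $|T|\le VM$. Also,
\[
 \sum_l\Big|f\big(\tfrac{l+1}M\big)-2f\big(\tfrac lM\big)
 +f\big(\tfrac{l-1}M\big)\Big|
 \le\int_0^{1/M}\sum_l\Big|f'\big(t+\tfrac lM\big)
 -f'\big(t+\tfrac{l-1}M\big)\Big|\,dt\le\frac VM .
\]
Summing by parts twice, we get $|1-\me^{2\pi\mi\xi}|^2|T|\le V/M$. Now
$|1-\me^{2\pi\mi\xi}|\ge4\dist(\xi,\ZZ)$ and $M\dist(\xi,\ZZ)\ge|u_1|-1$.
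Together, the two bounds on $T$ give \eqref{eq:L2} with
$h(u)=C(1+|u_1|)^{-2}$ for $|u_2|\le(b+1)q+1$ and $h(u)=0$ otherwise. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Within a run we have
$\cres_k=\Dict^*\res_{k_0}-\Gram_\epsilon(\coef_k-\coef_{k_0})$ and
$\Dict^*\res_k=\Dict^*\res_{k_0}-\Gram(\coef_k-\coef_{k_0})$. The entries of
$\Gram-\Gram_\epsilon$ have modulus at most $\epsilon$, and its absolute row
sums are at most $\eta$. Hence
\begin{equation}\label{eq:error}
 \|\cres_k-\Dict^*\res_k\|_\infty\le\min\{\epsilon\rho_k,\eta\sigma_k\}.
\end{equation}
A selection is made only if \eqref{eq:reset} fails, and then the right-hand side
is at most $\delta|\alpha_k|$. Since $|\alpha_k|=\|\cres_k\|_\infty$, every
selection satisfies
\begin{equation}\label{eq:accurate}
 \res_{k+1}=\res_k-\alpha_k\atom_{p_{k+1}},\quad
 |\alpha_k-\ip{\res_k}{\atom_{p_{k+1}}}|\le\delta|\alpha_k|,\quad
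 \|\Dict^*\res_k\|_\infty\le(1+\delta)|\alpha_k| .
\end{equation}
These relations imply
\begin{equation}\label{eq:energy}
 \|\res_k\|_2^2-\|\res_{k+1}\|_2^2
 =2\real\big(\overline{\alpha_k}\ip{\res_k}{\atom_{p_{k+1}}}\big)-|\alpha_k|^2
 \ge(1-2\delta)|\alpha_k|^2 .
\end{equation}
The last expression is at least
$\mu\|\Dict^*\res_k\|_\infty^2\ge\mu\lmin\|\res_k\|_2^2$. This proves (i).

For (ii) we bound the total amount assigned to one atom. The idea is that a
greedy step dissipates energy of order $|\alpha_k|^2$, while the energy it moves
between positions is also only of order $|\alpha_k|^2$ and mostly travels a
short distance. For a slowly varying weight, the dissipation dominates.

\begin{lemma}\label{lem:local}
Let $\Dict$ be of type $(\kappa,\nu,h)$ and $0\le\delta\le1/4$. Let
$\res_0,\dots,\res_n$ be any vectors that satisfy \eqref{eq:accurate} for
$0\le k<n$, with some $\alpha_k$ and $p_{k+1}$. Put
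$t=\|\Dict^*\res_0\|_\infty$. Then, for every $p$,
\begin{equation}\label{eq:local}
 \sum_{k<n:\ p_{k+1}=p}|\alpha_k|^2\le64\kappa^2R^2t^2
 \qquad\text{and}\qquad
 \sum_{k<n:\ p_{k+1}=p}|\alpha_k|\le320\kappa^2R^2t .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the energy moved by one selection.} Write $\zeta_k=z_{p_{k+1}}$
and
\[
 e_k(z)=|\ip{\res_k}{\rf_z}|^2-|\ip{\res_{k+1}}{\rf_z}|^2 .
\]
By \eqref{eq:L0} and \eqref{eq:energy},
$\sum_ze_k(z)\ge\frac12|\alpha_k|^2$. By \eqref{eq:L1} and \eqref{eq:accurate},
$|\ip{\res_k}{\rf_z}|\le\frac54\kappa|\alpha_k|$. Applying \eqref{eq:L1} to an
atom gives $|\ip{\atom_{p_{k+1}}}{\rf_z}|\le\kappa$. Expanding the square and
using \eqref{eq:L2}, we find
\begin{equation}\label{eq:flux}
\begin{split}
 |e_k(z)|&\le|\alpha_k|\,|\ip{\atom_{p_{k+1}}}{\rf_z}|
 \Big(2|\ip{\res_k}{\rf_z}|+|\alpha_k|\,|\ip{\atom_{p_{k+1}}}{\rf_z}|\Big)\\
 &\le4\kappa|\alpha_k|^2\sum_{u:\ \zeta_k+u=z}h(u).
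\end{split}
\end{equation}

\emph{Step 2: a cutoff around the most active box.} Call any translate of
$\{z\in\Lambda:|z|\le R\}$ a box. Put
\[
 F(z)=\sum_{k<n:\ \zeta_k=z}|\alpha_k|^2,\qquad
 F^*=\max_{y\in\Lambda}\sum_{|z-y|\le R}F(z).
\]
Fix a point $y$ that attains the maximum, and define
\[
 \chi(z)=\min\big\{1,\max\{0,\,2-|z-y|/R\}\big\},\qquad
 Q(\res)=\sum_z\chi(z)|\ip{\res}{\rf_z}|^2 .
\]
The function $\chi$ equals $1$ on the box centered at $y$, and
$|\chi(z+u)-\chi(z)|\le\min\{1,|u|/R\}$. Its support has at most $16R^2$ points
and is covered by the four boxes centered at $y+(\pm R,\pm R)$. For fixed $u$,
the function $z\mapsto\chi(z+u)-\chi(z)$ is therefore supported in eight boxes.
It follows that
\begin{equation}\label{eq:cover}
 \sum_zF(z)|\chi(z+u)-\chi(z)|\le8F^*\min\{1,|u|/R\}.
\end{equation}
Step 1 gives
\begin{align*}
 Q(\res_k)-Q(\res_{k+1})
 &=\chi(\zeta_k)\sum_ze_k(z)+\sum_z\big(\chi(z)-\chi(\zeta_k)\big)e_k(z)\\
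 &\ge\tfrac12\chi(\zeta_k)|\alpha_k|^2
 -4\kappa|\alpha_k|^2\sum_uh(u)|\chi(\zeta_k+u)-\chi(\zeta_k)| .
\end{align*}
Sum over $k<n$, and use $Q(\res_n)\ge0$, \eqref{eq:cover} and \eqref{eq:K}:
\[
 Q(\res_0)\ge\tfrac12F^*-32\kappa F^*\sum_uh(u)\min\{1,|u|/R\}\ge\tfrac14F^* .
\]
On the other hand, $Q(\res_0)\le16R^2\kappa^2t^2$ by \eqref{eq:L1}. Thus
$F(z_p)\le F^*\le64\kappa^2R^2t^2$, which proves the first inequality in
\eqref{eq:local}.

\emph{Step 3: summation over dyadic levels.} If $\Dict^*\res_k=0$ for some
$k<n$, then \eqref{eq:accurate} forces $\alpha_k$ and all later coefficients to
vanish. We may thus assume that $\Dict^*\res_k\ne0$ for $k<n$. For $i\ge0$, let
$j_i$ be the least $k<n$ with $\|\Dict^*\res_k\|_\infty\le2^{-i}t$, and let
$j_i=n$ if there is none. Then $0=j_0\le j_1\le\cdots$, and $j_i=n$ for large
$i$. For $j_i\le k<j_{i+1}$,
\[
 |\alpha_k|\ge\tfrac45\|\Dict^*\res_k\|_\infty>\tfrac25\,2^{-i}t .
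\]
If this range of $k$ is not empty, then
$\|\Dict^*\res_{j_i}\|_\infty\le2^{-i}t$. Applying the first inequality in
\eqref{eq:local} to $\res_{j_i},\dots,\res_{j_{i+1}}$, we obtain
\[
 \sum_{j_i\le k<j_{i+1}:\ p_{k+1}=p}|\alpha_k|
 \le\frac{64\kappa^2R^2\,4^{-i}t^2}{\frac25\,2^{-i}t}
 =160\kappa^2R^2\,2^{-i}t .
\]
Summation over $i\ge0$ gives the second inequality.
\end{proof}

Now apply the lemma to the residuals $\res_{k_0},\dots,\res_k$ of a run. For
$k_0\le l\le k$, the $p$-th entry of $\coef_l-\coef_{k_0}$ is a partial sum of
the coefficients assigned to atom $p$ in this run. Hence
\[
 \sigma_k\le320\kappa^2R^2\|\Dict^*\res_{k_0}\|_\infty
 =\tfrac45K\|\Dict^*\res_{k_0}\|_\infty .
\]
If \eqref{eq:reset} ends the run at $k$, the discarded candidate satisfies
$|\alpha_k|<\eta\sigma_k/\delta$. By \eqref{eq:error},
\[
 \|\Dict^*\res_k\|_\infty\le|\alpha_k|+\eta\sigma_k
 \le\frac{1+\delta}{\delta}\,\eta\sigma_k
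 \le\frac{K\eta}{\delta}\|\Dict^*\res_{k_0}\|_\infty .
\]
This proves (ii). \qed

\subsection{Proof of Corollary \ref{cor:count}}
A run that starts at $k_0<k_E$ makes at least one selection, and no run goes
beyond $k_E$. By Theorem~\ref{thm:main}(i), a run that reaches $k_E$ ends with
$\|\res_{k_E}\|_2^2\le\me^{-\mu\lmin k_E}\|\sig\|_2^2\le E\|\sig\|_2^2$, so it
is the last one. All other runs are ended by \eqref{eq:reset}. After $n$ such
runs, \eqref{eq:lambda}, \eqref{eq:contraction} and
$\|\Dict^*\sig\|_\infty\le\|\sig\|_2$ give
\[
 \lmin\|\res_k\|_2^2\le\|\Dict^*\res_k\|_\infty^2
 \le(K\eta/\delta)^{2n}\|\sig\|_2^2 .
\]
If $n$ is the number \eqref{eq:count}, this implies
$\|\res_k\|_2^2\le E\|\sig\|_2^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{The dictionary.}
Let $s=\sqrt{(1+\epsilon)/2}$ and $t=\sqrt{(1-\epsilon)/2}$. Take
$\win_1=(s,t,0,\dots,0)$, $\win_2=(1,0,\dots,0)$ and $a_w=M_w=2$. The dictionary
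splits into $L/2$ blocks. Block $j$ is supported on the samples $2j,2j+1$, where
its four atoms are
\[
 (s,t),\qquad(s,-t),\qquad(1,0),\qquad(1,0).
\]
For $y_0,y_1\in\CC$ we have
$|sy_0+ty_1|^2+|sy_0-ty_1|^2\ge\frac12(|y_0|^2+|y_1|^2)$. Thus $A=1/2$ is a
lower frame bound, and \eqref{eq:L1} holds with $\kappa=2$ for the standard
basis, indexed by $\ZZ_1\times\ZZ_L$. Giving the atoms of block $j$ the position
$(0,2j)$, we see that the type is $(2,4,h_0)$.

The first two atoms of a block have inner product $s^2-t^2=\epsilon$, which is
discarded, while $s>\epsilon$. So $\eta=\epsilon$, and $\Gram_\epsilon$ is block
diagonal with blocks
\[
 \begin{pmatrix}1&0&s&s\\0&1&s&s\\s&s&1&1\\s&s&1&1\end{pmatrix}.
\]
A selection in one block changes neither $\res_k$ nor $\cres_k$ in another.

\paragraph{A block that does not decay.}
Put $\theta=\epsilon/4$. Suppose that at the start of a run the residual on some
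block is $\beta(s,t)$ with $\beta>0$. We claim that, throughout this run, some
entry of $\cres_k$ in the block has modulus greater than $\theta\beta$.

Divide the four entries by $\beta$. Initially they are $(1,\epsilon,s,s)$. The
first selection in the block, if there is one, must take the first atom, and it
leaves $(0,\epsilon,0,0)$. From then on the entries have the form $(u,v,-y,-y)$
with $u,v,y\ge0$. Indeed, selecting the first atom, the second atom, or one of
the last two maps $(u,v,y)$ to
\[
 (0,\,v,\,y+su),\qquad(u,\,0,\,y+sv),\qquad(u+sy,\,v+sy,\,0),
\]
respectively. The quantity $u+v+\sqrt2\,y$ changes by $(\sqrt2s-1)u$,
$(\sqrt2s-1)v$ or $(2s-\sqrt2)y$. These changes are nonnegative, because
$\sqrt2s>1$. So $u+v+\sqrt2\,y\ge\epsilon$ at all times, and
$\max\{u,v,y\}\ge\epsilon/(2+\sqrt2)>\theta$. This proves the claim.

\paragraph{The signal.}
Let $n\ge0$ be the integer part of \eqref{eq:lower}. Let $\sig$ equal
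$\theta^{\min\{j,n\}}(s,t)$ on block $j$, for $0\le j<L/2$. We show by induction
on $i=0,\dots,n$ that the first $i$ runs select no atom from a block $j\ge i$.
For $i=0$ there is nothing to prove. Let $1\le i\le n$. At the start of run $i$,
the residual agrees with $\sig$ on all blocks $j\ge i-1$. By the claim, block
$i-1$ contains an entry of $\cres_k$ of modulus greater than $\theta^i$ during
the whole run. The entries in the blocks $j\ge i$ have modulus at most
$\theta^i$ as long as no atom of these blocks is selected. Hence none is
selected, which completes the induction.

During the first $n$ runs, the residual energy is thus at least
\[
 X=(L/2-n)\theta^{2n}\ge L\theta^{2n}/4\ge3E ,
\]
by the choice of $n$. Since $\theta\le1/8$, we have
$\|\sig\|_2^2\le X+64/63$. Therefore
\[
 \frac{\|\res_k\|_2^2}{\|\sig\|_2^2}\ge\frac{X}{X+64/63}
 \ge\frac{3E}{3E+64/63}>E .
\]
The algorithm cannot stop at any of the first $n$ resets. \qed

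\subsection{Proof of Theorem \ref{thm:shift}}
The number $\vartheta$ is the larger root of
\[
 \Pi(\xi)=(\xi-\sqrt\tau)^2-\omega(1-\xi^2).
\]
This polynomial is convex, with $\Pi(\sqrt\tau)\le0<\Pi(1)$. Hence
$\sqrt\tau\le\vartheta<1$. From $\Pi(\vartheta)=0$ we also get
$\vartheta\le\sqrt\tau+\sqrt\omega$.

The matrix $\Gram-\Gram_\epsilon$ is Hermitian with absolute row sums at most
$\eta$, so its eigenvalues lie in $[-\eta,\eta]$. The eigenvalues of
$\mathbf B=\mathbf H-\Gram$ therefore lie in $[0,2\eta]$. Within a run, put
$\vv_k=\coef_k-\coef_{k_0}$ and
\[
 f(\vv)=\|\res_{k_0}-\Dict\vv\|_2^2+\vv^*\mathbf B\vv
 =\|\res_{k_0}\|_2^2-2\real(\vv^*\Dict^*\res_{k_0})+\vv^*\mathbf H\vv .
\]
We have $\cres_k=\Dict^*\res_{k_0}-\mathbf H\vv_k$ and $\mathbf H(p,p)=1+\eta$.
Thus
\[
 f(\vv_{k+1})-f(\vv_k)
 =-2\real\big(\overline{\alpha_k}\cres_k(p_{k+1})\big)+(1+\eta)|\alpha_k|^2
 =E_{k+1}-E_k .
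\]
Since $f(0)=E_{k_0}$, it follows that
\begin{equation}\label{eq:surrogate}
 E_k=\|\res_k\|_2^2+\vv_k^*\mathbf B\vv_k\ge\|\res_k\|_2^2,\qquad
 \Dict^*\res_k=\cres_k+\mathbf B\vv_k .
\end{equation}
At a selection, the first condition in \eqref{eq:reset2} fails, so
$E_{k+1}\le\big(1-\frac{\tau A}{(1+\eta)P}\big)E_k$. The start of a new run
replaces $E_k$ by $\|\res_k\|_2^2\le E_k$. This proves \eqref{eq:shiftrate}. In
particular, a run that reaches $k_E'$ is the last one. At the start of a run,
$P\|\cres_k\|_\infty^2\ge\|\Dict^*\res_k\|_2^2\ge AE_k$, so every run makes at
least one selection.

Suppose that a run is ended at $k$ by the first condition in \eqref{eq:reset2}.
Then $E_k>0$ and $\|\cres_k\|_2^2<\tau AE_k$. Moreover,
\[
 \|\mathbf B\vv_k\|_2^2\le2\eta\,\vv_k^*\mathbf B\vv_k
 =2\eta\big(E_k-\|\res_k\|_2^2\big).
\]
By \eqref{eq:surrogate},
\[
 \sqrt A\,\|\res_k\|_2\le\|\Dict^*\res_k\|_2
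 \le\sqrt{\tau AE_k}+\sqrt{2\eta\big(E_k-\|\res_k\|_2^2\big)} .
\]
For $\xi=\|\res_k\|_2/\sqrt{E_k}\in[0,1]$, this reads
$\xi\le\sqrt\tau+\sqrt{\omega(1-\xi^2)}$. So $\xi\le\sqrt\tau$ or
$\Pi(\xi)\le0$, and in both cases $\xi\le\vartheta$. We conclude that
\[
 \|\res_k\|_2^2\le\vartheta^2E_k\le\vartheta^2E_{k_0}
 =\vartheta^2\|\res_{k_0}\|_2^2 .
\]
The tolerance is therefore met after at most
$\lceil\log(1/E)/(2\log(1/\vartheta))\rceil$ runs. \qed

\end{document}
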